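# A Best Challenger Rule That Is Optimal for Every Deadline in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-confidence best arm identification in single-parameter exponential families, with risk $\delta$ and $L=\log(1/\delta)$. Lee, Honda and Sugiyama proposed a best challenger policy that needs no optimization oracle, forced exploration or tuning. Their bound on its expected stopping time has the optimal constant $T^*$ only for two arms. We give a policy with the same advantages whose stopping time has an asymptotically optimal *distribution* on every instance with a unique best arm. Its stopping time has mean $T^*L+O(\log L)$ and is asymptotically normal with an explicit variance. For all deadlines at once, its probability of finishing in time is within $O(L^{-1/6})$ of that of any $\delta$-PAC policy, even one designed for the instance and the deadline. Unless an explicit constant of the instance vanishes, no policy can improve this rate, and the optimal quantiles of the stopping time contain a negative term of exact order $L^{1/3}$.

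## 1 Introduction

In a stochastic multi-armed bandit, an agent repeatedly chooses one of $K$ arms and receives a random reward from it. In fixed-confidence best arm identification (BAI), the agent must name the arm with the largest mean, err with probability at most $\delta$, and stop as early as it can. We write $L=\log(1/\delta)$ throughout.

For a single-parameter exponential family (SPEF), Garivier and Kaufmann (2016) showed that the best expected stopping time is $T^*L+o(L)$, where $T^*$ is the value of an allocation problem. Their policy solves this problem in every round. Cheaper iterative methods were given by Ménard (2019), Degenne et al. (2019) and Wang et al. (2021). The bound of Degenne et al. has a remainder of order $\sqrt L$, up to logarithms.

Top-two policies (Russo, 2016; Jourdan et al., 2022) are simpler still, since they choose between a leader and one challenger. Playing the leader with a fixed probability $\beta$ leads to a constant $T^\beta\ge T^*$. For such a policy with Bernoulli rewards, Nguyen and Dam (2026) obtained the remainder $O(\sqrt{L\log L})$. Lee et al. (2024) removed both $\beta$ and forced exploration by combining the best challenger rule with Thompson exploration (BC-TE). Their main theorem states that $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/L\le\alpha\underline T$, where $\alpha\ge1$ comes from the stopping threshold and $\underline T\ge T^*$. The constant $T^*$ itself is attained by top-two policies for Gaussian rewards (You et al., 2023; Qin and You, 2023). For SPEFs it is attained by the anchored policy of Bandyopadhyay et al. (2024), which is the work closest to ours. That policy forces $t^a$ plays of each arm, for a parameter $a\in(0,1)$, and its remainder is of order $L^{1-3a/8}$.

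An experimenter with a limited budget also wants to know the chance of finishing within it. The results above do not determine this chance for budgets near $T^*L$, because the stopping time fluctuates on the scale $\sqrt L$, which their remainders conceal. Balagopalan et al. (2025) studied the far tail of the stopping time. Optimal behavior on the scale $\sqrt L$ is known for sequential tests with no choice of arms (Li and Tan, 2020; Pan et al., 2021). We know of no counterpart for BAI.

**Contribution.** We strengthen the theorem of Lee et al. from near optimality of the mean to optimality of the whole distribution.

- We give a deterministic best challenger policy that uses $O(K)$ divergence evaluations per round and no forced exploration. For every $K$, its stopping time has mean $T^*L+O(\log L)$ and obeys a central limit theorem. Suboptimal arms may be tied.
- We prove that no $\delta$-PAC policy beats its probability of meeting any deadline by more than $O(L^{-1/6})$.
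- We determine exactly when the order $L^{-1/6}$ is unavoidable. It is so, for example, on all Poisson and exponential instances, and on all Gaussian instances with $K\ge3$.

The policy has to differ from BC-TE: we also exhibit an instance on which BC-TE has infinite expected stopping time.

**Organization.** Section 2 describes the model and the deadline criterion, and Section 3 defines the policy. Section 4 states the theorems and compares them with earlier guarantees. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and reward model

Rewards have densities $\exp(\theta x-A(\theta))$ with respect to a common measure. We assume that the natural parameter space is open and that $A''>0$. The means then form an open interval $\mathcal I$. For $x\in\mathcal I$, let $\theta(x)$ be the natural parameter and $V(x)$ the variance. The KL divergence is
$$d(y,x)=\sup_\theta\{(\theta-\theta(x))y-A(\theta)+A(\theta(x))\},$$
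a formula that also covers an empirical mean $y$ at an endpoint of $\mathcal I$. It satisfies
$$d(y,x)=d(y,x')+d(x',x)+(y-x')(\theta(x')-\theta(x)).\tag{1}$$

We fix an instance $\boldsymbol\mu\in\mathcal I^K$ with $\mu_1>\mu_2\ge\dots\ge\mu_K$. Let $X_{i,k}$ be the $k$-th reward of arm $i$, and put $S_i(k)=\sum_{l\le k}(X_{i,l}-\mu_i)$. After $t$ rounds, arm $i$ has count $N_i(t)$ and empirical mean $\hat\mu_i(t)$. We write $N(t)$ for the vector of counts. The arm *chosen at time $t$* is played in round $t+1$.

A policy, possibly randomized, is $\delta$-PAC if it stops and recommends the best arm with probability at least $1-\delta$ on every instance with a unique best arm.

### 2.2 Lower bound on the expected sample complexity

Garivier and Kaufmann (2016) proved that every $\delta$-PAC policy has $\mathbb E[\tau_\delta]\ge T^*\log(1/(2.4\delta))$, where
$$1/T^*=\max_{w}\min_{j\ne1}\min_x\{w_1d(\mu_1,x)+w_jd(\mu_j,x)\}\tag{2}$$
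and $w$ ranges over the probability simplex. By their Lemma 4 and Theorem 5, the maximizer $w^*$ is unique and positive. Moreover, with
$$x_j=\frac{w_1^*\mu_1+w_j^*\mu_j}{w_1^*+w_j^*},\qquad a_j=d(\mu_1,x_j),\qquad b_j=d(\mu_j,x_j),$$
it satisfies
$$w_1^*a_j+w_j^*b_j=1/T^*\quad(j\ne1),\qquad\sum_{j\ne1}a_j/b_j=1.\tag{3}$$
Dividing the first equation by $b_j$ and summing gives $\sum_{j\ne1}1/b_j=T^*$.

### 2.3 Stopping rule

Let $m=m(t)$ be the arm with the largest empirical mean. For $j\ne m$, omitting $t$ on the right-hand sides, define
$$x_j(t)=\frac{N_m\hat\mu_m+N_j\hat\mu_j}{N_m+N_j},\qquad a_j(t)=d(\hat\mu_m,x_j(t)),\qquad b_j(t)=d(\hat\mu_j,x_j(t)).$$
If $\hat\mu_j=\hat\mu_m$, both divergences are zero. The generalized likelihood ratio against arm $j$ is
$$Z_j(t)=N_ma_j(t)+N_jb_j(t)=\inf_{y\le y'}\{N_md(\hat\mu_m,y)+N_jd(\hat\mu_j,y')\}.\tag{4}$$
Put $Z(t)=\min_{j\ne m}Z_j(t)$. Chernoff's rule stops at $\tau_\delta=\inf\{t:Z(t)>\beta(t,\delta)\}$ and recommends $m(\tau_\delta)$.

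We allow any threshold that keeps the probability of a wrong recommendation at most $\delta$ under every sampling rule and satisfies, for some constant $B$,
$$|\beta(t,\delta)-L|\le B\log(t+L).\tag{5}$$
Kaufmann and Koolen (2021, Section 5.1) provide such a threshold for every SPEF. The thresholds $\log(Ct^\alpha/\delta)$ used by Lee et al. also satisfy (5).

### 2.4 Optimality under deadlines

For a deadline $t$, the best possible probability of finishing in time is
$$p_\delta^*(t)=\sup\{\mathbb P_{\boldsymbol\mu}[\tau'\le t]:\ \tau'\text{ is the stopping time of a }\delta\text{-PAC policy}\}.$$
The policies in this supremum may use any stopping rule and may be tailored to $\boldsymbol\mu$, $t$ and $\delta$. We define the *deadline gap* of a $\delta$-PAC policy with stopping time $\tau$ as
$$\operatorname{Gap}_\delta(\tau)=\sup_t\{p_\delta^*(t)-\mathbb P_{\boldsymbol\mu}[\tau\le t]\}.$$

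## 3 Anchored Best Challenger with Divergence Exploration

The policy, which we call ABC-DE, keeps the two-part structure of BC-TE. It first tests whether the leader is in doubt. If not, it plays the leader or the best challenger $j(t)=\arg\min_{j\ne m(t)}Z_j(t)$.

### 3.1 The use of the anchor

BC-TE plays the leader when $a_{j(t)}(t)\ge b_{j(t)}(t)$. This compares a single ratio with one, whereas (3) asks that the *sum* of the ratios be one. We therefore play the leader when
$$F(t):=\sum_{j\ne m(t)}\frac{a_j(t)}{b_j(t)}\ge1\qquad(\text{with }0/0=1),$$
and the challenger otherwise. This *anchored rule* is due to Bandyopadhyay et al. (2024), and Chen and Ryzhov (2023) use a similar one. In place of their fluid analysis, we use the following one-step property. Put $R_i(t)=N_i(t)/w_i^*$ and $\bar R(t)=\max_iR_i(t)\ge t$.

**Lemma 1.** *There are $\epsilon_0,C_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. Suppose that $\max_i|\hat\mu_i(t)-\mu_i|\le\epsilon$ and that the anchored rule chooses an arm $i$ with $R_i(t)\ge(1-\epsilon)\bar R(t)$. Then $\bar R(t)\le(1+C_0\epsilon)t$.*

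Thus the most oversampled arm is played only when the allocation is already nearly optimal.

### 3.2 The use of divergence exploration

We replace the best arm of a posterior sample by
$$\tilde m(t)=\arg\min_{i}\{Z_i(t)+\log^2N_i(t)\},\qquad\text{where }Z_{m(t)}(t):=0.$$
The index is modeled on IMED (Honda and Takemura, 2015) and on the penalized challenger of Jourdan et al. (2022), with the logarithm squared. An arm is explored only if it has no more plays than the leader and the evidence against it is weak.

> **Algorithm 1 (ABC-DE).** Play each arm once. Then, for $t=K,K+1,\dots$, breaking ties by the smallest index:
> 1. If $Z(t)>\beta(t,\delta)$, stop and recommend $m(t)$.
> 2. Otherwise, if $\tilde m(t)\ne m(t)$, play $\tilde m(t)$ (exploration).
> 3. Otherwise, play $m(t)$ if $F(t)\ge1$, and play $j(t)$ if $F(t)<1$.

Steps 2 and 3 do not involve $\delta$, so in the analysis we let them run forever.

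## 4 Main Theoretical Results

Constants may depend on the family, $\boldsymbol\mu$ and $B$. They never depend on $\delta$ or on a competing policy.

### 4.1 Main theorems

Define
$$\kappa_1=\sum_{j\ne1}\frac{\theta(\mu_1)-\theta(x_j)}{b_j},\qquad\kappa_j=\frac{\theta(\mu_j)-\theta(x_j)}{b_j}\quad(j\ne1),\qquad v_i=\kappa_i^2V(\mu_i)>0.$$
For a vector of counts $N$, let $M(N)=\sum_i\kappa_iS_i(N_i)$. Under any policy, $M(N(t))$ is a martingale, and a play of arm $i$ adds conditional variance $v_i$. The first theorem shows that under ABC-DE all $K-1$ statistics follow this one martingale.

**Theorem 2.** *For all large $n$, with probability at least $1-2Kn^{-4}$, the following holds under ABC-DE for all $t\in[n/10,n]$. The leader is arm 1, and for all $i$ and all $j\ne1$,*
$$|N_i(t)-w_i^*t|\le C\sqrt{n\log n},\qquad|T^*Z_j(t)-t-M(N(t))|\le C\log n.$$

Let $\Phi$ be the standard normal distribution function, and put
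$$\sigma^2=T^*\sum_iw_i^*v_i,\qquad G(t)=\Phi\Big(\frac{t-T^*L}{\sigma\sqrt L}\Big),\qquad\chi=v_1-\sum_{j\ne1}\frac{a_j}{b_j}v_j.$$

**Theorem 3.** *ABC-DE is $\delta$-PAC. As $\delta\to0$,*
$$\mathbb E[\tau_\delta]=T^*L+O(\log L),\qquad\operatorname{Var}[\tau_\delta]=(\sigma^2+o(1))L,$$
$$\sup_t|\mathbb P[\tau_\delta\le t]-G(t)|=O(L^{-1/4}\log^{3/4}L).$$

Our main result is that this distribution is optimal, with the best possible rate.

**Theorem 4.** *The following statements hold for all sufficiently small $\delta$.*

*(a) For every $t$, $p_\delta^*(t)\le G(t)+CL^{-1/6}$. Consequently, ABC-DE satisfies*
$$\operatorname{Gap}_\delta(\tau_\delta)\le CL^{-1/6}.$$

*(b) Suppose that $\chi\ne0$. For each fixed $z_0>0$ there is $c>0$ such that $p_\delta^*(t)\ge G(t)+cL^{-1/6}$ whenever $|t-T^*L|\le z_0\sigma\sqrt L$. Moreover, there is $c'>0$ such that every $\delta$-PAC policy satisfies*
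$$\operatorname{Gap}_\delta(\tau')\ge c'L^{-1/6}.$$

*(c) If $\chi=0$, then (a) holds with $L^{-1/5}$ in place of $L^{-1/6}$.*

Inverting the bounds of Theorems 3 and 4 gives the shortest deadline that can be met with a given probability.

**Corollary 5.** *Fix $p\in(0,1)$. Then*
$$\inf\{t:p^*_\delta(t)\ge p\}=T^*L+\sigma\Phi^{-1}(p)\sqrt L-r_\delta,$$
*where $r_\delta$ is positive and of exact order $L^{1/3}$ if $\chi\ne0$, and $r_\delta=O(L^{3/10})$ if $\chi=0$.*

The cube root has a simple explanation. Adding $\Delta$ plays to arm 1 and removing $\Delta a_j/b_j$ plays from each other arm costs only about $\Delta^2/L$ in evidence, but it changes the variance of $M$ by $\chi\Delta$. A policy that knows its deadline can raise the variance when it is behind and lower it when it is ahead. This gains about $\sqrt\Delta$ rounds, and gain and cost balance at $\Delta\approx L^{2/3}$. The device is the timid/bold play of Wagner et al. (2020) in feedback coding, and the balance is that of cube root asymptotics (Kim and Pollard, 1990). By the last claim of (b), the gain cannot be had for all deadlines together.

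### 4.2 Comparison with BC-TE and asymptotic optimality

#### 4.2.1 The guarantee for BC-TE

The constant $\underline T$ of Lee et al. is obtained by restricting (2) to allocations whose pooled mean $x$ of arms 1 and 2 satisfies $d(\mu_1,x)=d(\mu_2,x)$. For $K\ge3$, (3) gives $a_2<b_2$, so the unique maximizer is excluded and $\underline T>T^*$. Theorem 3 therefore improves their leading constant on every instance with $K\ge3$. It also removes the factor $\alpha$.

Their model allows tied suboptimal arms, and there the stated bound can fail.

**Proposition 6.** *Consider exponential rewards with means $(2,1,1)$ and the threshold $\log(Ct^\alpha/\delta)$, $\alpha\ge1$. For all sufficiently small $\delta$, BC-TE has $\mathbb E[\tau_\delta]=\infty$.*

#### 4.2.2 Tracking the optimal proportions

Asymptotic optimality in expectation does not control the deadline gap. Delaying ABC-DE by $L^{2/3}$ rounds preserves the former and sends the latter to one. Even following the true optimal proportions is not enough.

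**Proposition 7.** *Let $K\ge3$. Any family of $\delta$-PAC policies with $|N_i(t)-w_i^*t|\le C$ for all $i$ and $t$ has $\liminf_{\delta\to0}\operatorname{Gap}_\delta>0$.*

The best challenger rule avoids this loss because it responds to the noise and keeps the statistics $Z_j$ together.

#### 4.2.3 Gaussian and other SPEF bandits

**Lemma 8.** *Suppose that $V$ is nondecreasing on $[\mu_K,\mu_1]$. If $K\ge3$, or if $V$ is strictly increasing there, then $\chi>0$.*

Hence $L^{-1/6}$ is the exact optimal order for all Gaussian instances with $K\ge3$, all Poisson and exponential instances, and all Bernoulli instances with $\mu_1\le1/2$. For two Gaussian arms, $\chi=0$ and $\sigma^2=2(T^*)^2$.

## 5 Conclusion

A best challenger policy with no optimization, forced exploration or tuning can be optimal for all deadlines at once, and its deadline gap has the smallest possible order whenever $\chi\ne0$. Our constants depend on the instance, and we make no claim about performance at moderate $\delta$. The coefficient of $L^{1/3}$ in Corollary 5 and the exact rate when $\chi=0$ remain open.

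## A Additional notation

The positive constants $c,C$ may change from line to line. The horizon $n$ is large, and $\ell=6\log n$.

**Good event.** Let $\mathcal E_n$ be the event that, for every arm $i$ and all $0\le k<k'\le n$, the average $y$ of $X_{i,k+1},\dots,X_{i,k'}$ satisfies $(k'-k)d(y,\mu_i)\le\ell$. The Chernoff bound gives $\mathbb P[\mathcal E_n^c]\le2Kn^{-4}$.

The function $d(\cdot,x)$ is convex and locally quadratic. Hence, for $x$ in a compact subset of $\mathcal I$, we have $d(y,x)\ge c\min\{(y-x)^2,|y-x|\}$ for all $y$, and $d(y,x)\le C(y-x)^2$ for $y$ in the same set. In particular, on $\mathcal E_n$,
$$|S_i(k')-S_i(k)|\le C\big(\sqrt{|k'-k|\ell}+\ell\big)\qquad(0\le k,k'\le n).\tag{6}$$

**Likelihood ratios.** For $j\ne1$, let
$$\Lambda_j(N)=a_jN_1+b_jN_j+\sum_{i\in\{1,j\}}(\theta(\mu_i)-\theta(x_j))S_i(N_i).$$
This is the log-likelihood ratio of $\boldsymbol\mu$ against the instance in which arms 1 and $j$ both have mean $x_j$. By (3),
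$$\sum_{j\ne1}\frac{\Lambda_j(N)}{b_j}=\sum_iN_i+M(N),\qquad\sum_{j\ne1}\frac1{b_j}=T^*.\tag{7}$$

**Functions of the count ratio.** For $\boldsymbol\mu'$ near $\boldsymbol\mu$, $r>0$ and $x=(\mu_1'+r\mu_j')/(1+r)$, put
$$y_j(r;\boldsymbol\mu')=d(\mu_1',x)+r\,d(\mu_j',x),\qquad\rho_j(r;\boldsymbol\mu')=d(\mu_1',x)/d(\mu_j',x).$$
Both functions are smooth and have a strictly positive derivative in $r$. Indeed, $\partial_ry_j=d(\mu_j',x)$, $\partial_rx<0$ and $\partial_xd(y,x)=(x-y)/V(x)$. Let $r_j^*=w_j^*/w_1^*$. By (3), $y_j(r_j^*;\boldsymbol\mu)=a_j+r_j^*b_j$ has the same value $y^*$ for all $j$.

**Linearization.** Suppose that $s\ge cn$ and $\|N-sw^*\|+\max_i|S_i(N_i)|\le D$, where $D=o(n)$. Then arm 1 is the leader, and
$$Z_j=\Lambda_j(N)+O(D^2/n),\tag{8}$$
$$N_1(F-1)=\sum_{k\ne1}\gamma_k(N_k-r_k^*N_1)+\sum_i\zeta_iS_i(N_i)+O(D^2/n).\tag{9}$$
Here $\gamma_k=\partial_r\rho_k(r_k^*;\boldsymbol\mu)>0$, and the $\zeta_i$ are constants. To see this, view the left-hand sides as functions of $(N,S)\in\mathbb R^{2K}$. Near $(sw^*,0)$ they are smooth and homogeneous of degree one. Their first-order Taylor polynomials are therefore linear, and their Hessians are $O(1/n)$. The gradient in (8) follows from (4) and $\partial_yd(y,x)=\theta(y)-\theta(x)$. The gradient in (9) follows because $F=1$ at $(sw^*,0)$.

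## B Proof of Lemma 1: The most oversampled arm

For small $\epsilon_0$ the leader is arm 1. Put $r_j=N_j(t)/N_1(t)$, and evaluate $y_j$ and $\rho_j$ at $(r_j;\hat{\boldsymbol\mu}(t))$. Then $Z_j(t)=N_1(t)y_j$ and $F(t)=\sum_j\rho_j$. By the mean value theorem near $r_j^*$, and by monotonicity elsewhere, the statements
$$r_j\le r_j^*+O(\epsilon),\qquad y_j\le y^*+O(\epsilon),\qquad\rho_j\le a_j/b_j+O(\epsilon)$$
imply one another. So do the three corresponding lower bounds.

Suppose that $i=1$. The hypothesis on $R_1$ gives the upper bounds for every $j$. Since $\sum_j\rho_j\ge1=\sum_ja_j/b_j$, the lower bounds follow for every $j$.

Suppose that $i\ne1$. The hypothesis gives the lower bounds for $j=i$. As $i$ minimizes $y_j$, they hold for every $j$. Since $\sum_j\rho_j<1$, the upper bounds follow for every $j$.

In both cases $R_j(t)=(1+O(\epsilon))R_1(t)$ for all $j$. The claim follows from $t=\sum_kw_k^*R_k(t)$. ∎

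## C Proof of Theorem 2: Balance of the statistics

We work on $\mathcal E_n$ and use three lemmas, proved below. The idea that keeping likelihood ratios together avoids a loss of order $\sqrt L$ goes back to Keener (1984) and Lalley and Lorden (1986), for finitely many hypotheses.

**Lemma 9.** *Fix $\epsilon>0$. For large $n$, $\max_i|\hat\mu_i(t)-\mu_i|\le\epsilon$ for all $t\in[n^{1/4},n]$.*

**Lemma 10.** *For $t\in[n/20,n]$, no exploration occurs and $|N_i(t)-w_i^*t|\le C\sqrt{n\ell}$ for all $i$.*

**Lemma 11.** *Suppose that arm $j\ne1$ is chosen at a time $s\ge n/20$ and at no time in $(s,s+h)$, where $s+h\le n$. Then $h\le C\ell$.*

*Proof of Theorem 2.* By Lemma 10 and (6), equations (8) and (9) hold on $[n/20,n]$ with error $O(\ell)$. Fix $t\in[n/10,n]$ and $j\ne1$. By Lemma 10, arm $j$ is chosen at some time in $[n/20,t)$. Let $s$ be the last such time. Then $Z_j(s)=Z(s)$, and $t-s\le C\ell$ by Lemma 11.

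By (6) and (8), every $Z_k$ changes by $O(\ell)$ between $s$ and $t$. Thus $Z_j(t)=Z(t)+O(\ell)$ for every $j\ne1$. Now divide by $b_j$, sum over $j$, and apply (7) and (8). ∎

### C.1 Proof of Lemma 9: Sufficient exploration

By (6), there is $u=O(\ell)$ such that $N_i(t)\ge u$ implies $|\hat\mu_i(t)-\mu_i|\le\epsilon$. Suppose that $N_i(t)<u$ for some $i$ and some $t\le n$. We show that $t<n^{1/4}$.

Fix $K\le s\le t$ and write $m=m(s)$. If $i=m$, then $Z_i(s)=0$. Otherwise, take $y=y'=\mu_m$ in (4) and apply (1) and (6):
$$Z_i(s)\le2\ell+N_i(s)d(\mu_i,\mu_m)+C|S_i(N_i(s))|\le C\ell.$$
The index of arm $i$ is therefore at most $C\ell$, and so is that of $\tilde m(s)$. Hence
$$N_{\tilde m(s)}(s)\le U:=e^{C\sqrt\ell}.$$
This bounds the count of the chosen arm whenever that arm is $\tilde m(s)$.

In the remaining case, $m=\tilde m(s)$, so $N_m(s)\le U$, and the chosen arm $j$ has $a_j(s)<b_j(s)$. We claim that $N_j(s)\le U\ell^2$. Suppose not, and put $D=\hat\mu_m(s)-\hat\mu_j(s)$. Then $0<D\le C\ell$ by (6), and $0\le x_j(s)-\hat\mu_j(s)\le D/\ell^2$. Both $\hat\mu_j(s)$ and $x_j(s)$ are within $C/\sqrt\ell$ of $\mu_j$. The bounds on $d$ in Appendix A give
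$$b_j(s)\le CD^2/\ell^4,\qquad a_j(s)\ge c\min\{D^2,D\}\ge cD^2/\ell.$$
For large $n$ this contradicts $a_j(s)<b_j(s)$.

All counts at time $t$ are thus at most $U\ell^2+1$, and $t\le K(U\ell^2+1)<n^{1/4}$. ∎

### C.2 Proof of Lemma 10: Bounds on the counts

By Lemma 9, the leader is arm 1 at all times $s\in[n^{1/4},n]$. If exploration chooses $j$ at such a time, then $Z_j(s)+\log^2N_j(s)\le\log^2N_1(s)$. Thus $N_j(s)\le N_1(s)$, the pooled mean is at least the midpoint of the two empirical means, and $b_j(s)\ge c$. Therefore
$$N_j(s)\le CZ_j(s)\le C\log^2n.\tag{10}$$

Let $w_{\min}=\min_iw_i^*$. Take an integer $s_0\ge n^{1/4}$ and $\epsilon\in[1/(w_{\min}s_0),\epsilon_0]$ such that all empirical means are $\epsilon$-accurate on $[s_0,n]$. If $\bar R(s+1)>\bar R(s)$ for some $s$ in this interval, the chosen arm $i$ has
$$R_i(s)>\bar R(s)-1/w_{\min}\ge(1-\epsilon)\bar R(s).$$
Its count is then at least $cn^{1/4}$, so by (10) it was chosen by the anchored rule, and Lemma 1 applies. Considering the last increase of $\bar R$ before $t\in[s_0,n]$, we obtain
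$$\bar R(t)\le\max\{s_0/w_{\min},\ (1+C_0\epsilon)t+1/w_{\min}\}.$$
The deviations $N_i(t)-w_i^*t$ sum to zero, so
$$|N_i(t)-w_i^*t|\le C_0\epsilon t+1/w_{\min}\qquad(s_0/w_{\min}\le t\le n).\tag{11}$$

Apply (11) first with $s_0=\lceil n^{1/4}\rceil$ and a small fixed $\epsilon$. This gives $N_i(t)\ge w_i^*t/2$ on $[\sqrt n,n]$, which excludes exploration there by (10). By (6), we may then apply (11) with $s_0=\lfloor w_{\min}n/20\rfloor$ and $\epsilon=C\sqrt{\ell/n}$. ∎

### C.3 Proof of Lemma 11: Time between two plays of an arm

For $t\in[s,s+h]$, let $D_i(t)=N_i(t)-N_i(s)$, and put $\omega=\sqrt{h\ell}+\ell$. Note that $D_j(t)\le1$. By Lemma 10, (6) and (8),
$$Z_k(t)-Z_k(s)=a_kD_1(t)+b_kD_k(t)+O(\omega)\qquad(k\ne1).$$

Suppose that $k\notin\{1,j\}$ is chosen at time $t$. Then $Z_k(t)\le Z_j(t)$, while $Z_k(s)\ge Z_j(s)$. Hence $b_kD_k(t)\le(a_j-a_k)D_1(t)+C\omega$. Since $a_j-a_k\le y^*-a_k=r_k^*b_k$,
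$$D_k(t)\le r_k^*D_1(t)+C\omega.\tag{12}$$
The count $D_k$ grows only after such times, by one, and $D_1$ never decreases. So (12) holds on all of $[s,s+h]$.

Suppose that arm 1 is chosen at time $t$. Then $F(t)\ge1>F(s)$. Subtracting (9) at the two times and using (12) gives
$$0\le\sum_{k\ne1}\gamma_k\big(D_k(t)-r_k^*D_1(t)\big)+C\omega\le-\gamma_jr_j^*D_1(t)+C\omega.$$
It follows that $D_1\le C\omega$ on the whole interval. By (12), $h=\sum_iD_i(s+h)\le C(\sqrt{h\ell}+\ell)$, which yields $h\le C\ell$. ∎

## D Proof of Theorem 3: Sample complexity

In Appendices D and E, $L$ is large and
$$n=\lceil2T^*L\rceil,\qquad N^0=\lfloor T^*Lw^*\rfloor,\qquad Q=T^*L-M(N^0),$$
with floors taken coordinatewise. The variable $M(N^0)$ is a sum of independent terms with total variance $\sigma^2L+O(1)$. By the Berry–Esseen theorem,
$$\sup_t|\mathbb P[Q\le t]-G(t)|\le CL^{-1/2}.\tag{13}$$

**(1) Tail.** For $n'\ge n$, Theorem 2 and (6) give, on $\mathcal E_{n'}$,
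$$T^*Z(n')\ge n'-C\sqrt{n'\log n'}>T^*\beta(n',\delta).$$
Hence
$$\mathbb P[\tau_\delta>n']\le2K(n')^{-4}.\tag{14}$$
For an arbitrary fixed $\delta$, the same argument applies to all large $n'$. So the policy stops almost surely on every instance with a unique best arm, and it is $\delta$-PAC.

**(2) Expansion on $\mathcal E_n$.** Let $t\le n/5$. If $m(t)\ne1$, inserting the true means in (4) gives $Z(t)\le Z_1(t)\le2\ell$. If $m(t)=1$, then (1) and (4) give $Z_j(t)\le\Lambda_j(N(t))+2\ell$, so $T^*Z(t)\le t+C\sqrt{n\ell}$ by (7). In neither case does the policy stop. Thus $n/5<\tau_\delta\le n$.

Apply Theorem 2 at $\tau_\delta-1$ and at $\tau_\delta$. One round changes $M$ by $O(\ell)$, so (5) gives
$$\tau_\delta=T^*L-M(N(\tau_\delta))+O(\ell).\tag{15}$$
In particular, $\|N(\tau_\delta)-N^0\|\le C\sqrt{L\ell}$ by Theorem 2. Using (6) once more,
$$\tau_\delta=Q+O(L^{1/4}\ell^{3/4}).\tag{16}$$

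**(3) Conclusion.** The bound on the distribution function follows from (13) and (16), because $G'\le C/\sqrt L$.

By optional stopping, $M(N(\tau_\delta\wedge n))$ has mean zero and second moment $O(n)$. By Cauchy–Schwarz, its expectation over $\mathcal E_n^c$ is $o(1)$. Also, $\mathbb E[\tau_\delta^2;\mathcal E_n^c]=o(1)$ by (14). Taking expectations in (15) proves the formula for the mean.

Finally, $\mathbb E[Q^2;\mathcal E_n^c]=O(1)$ by Cauchy–Schwarz. So (16) gives $\mathbb E[(\tau_\delta-Q)^2]=o(L)$, which proves the formula for the variance. ∎

## E Proof of Theorem 4: Optimality for all deadlines

We first state two lemmas about arbitrary policies. They are proved in Section E.5.

**Lemma 12.** *Let $\tau'$ be the stopping time of a $\delta$-PAC policy. There is an event $\mathcal G\subset\mathcal E_n$ with $\mathbb P[\mathcal G^c]\le C/L$ such that the following holds on $\mathcal G\cap\{\tau'\le n\}$. With $N=N(\tau')$ and $\xi=\tau'+M(N)-T^*L+2T^*\ell$, we have $\xi\ge0$ and*
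$$0\le\Lambda_j(N)-L+2\ell\le C\xi\quad(j\ne1),\qquad\|N-N^0\|^2\le CL(\xi+\ell).$$

**Lemma 13.** *Let $N$ be the vector of counts at a bounded stopping time of any policy. If $f$ has a bounded second derivative, then*
$$|\mathbb E f(M(N))-\mathbb Ef(M(N^0))|\le C\|f''\|_\infty\,\mathbb E\|N-N^0\|.$$

Put $t_+=\lfloor T^*L+\sigma\sqrt{L\ell}\rfloor\le n$, so that $1-G(t_+)\le C/L$. On $\mathcal G\cap\{\tau'\le t_+\}$ we have $\xi\le C\sqrt{L\ell}$ by (6). Lemma 12 then gives
$$a_jN_1+b_jN_j=L+O(\sqrt{L\ell})\quad(j\ne1),\qquad\|N-N^0\|\le CL^{3/4}\ell^{1/4}.\tag{17}$$

### E.1 Part (a): Upper bound for all policies

We may assume $t\le n$, since otherwise $G(t)\ge1-C/L$. By Lemma 12, there is $c_0>0$ such that, on $\mathcal G\cap\{\tau'\le n\}$,
$$\tau'\ge Q-\sum_iJ_i(N_i)-C\ell,\qquad J_i(k):=\kappa_i\big(S_i(k)-S_i(N_i^0)\big)-\frac{c_0(k-N_i^0)^2}L.$$
By (6), $J_i(k)<0=J_i(N_i^0)$ for $k<N_i^0/2$. Hence
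$$\tau'\ge Q-Y-C\ell,\qquad Y:=\sum_i\max_{N_i^0/2\le k\le n}J_i(k)\ge0.$$

To bound $\mathbb E[Y]$, let $W$ be a centered random walk with finite variance, and let $h=\lceil L^{2/3}\rceil$. Split the range $k>h$ into the blocks $(2^rh,2^{r+1}h]$. Doob's inequality and the bound $\max\{x-a,0\}\le x^2/(4a)$ give
$$\mathbb E\sup_{k\ge0}\Big(|W_k|-\frac{c_0k^2}L\Big)\le C\sqrt h+C\sum_{r\ge0}\frac{2^{r+1}h}{4^rh^2/L}\le CL^{1/3}.$$
Applying this on both sides of each $N_i^0$ yields $\mathbb E[Y]\le CL^{1/3}$.

The variable $Y$ depends only on the rewards $X_{i,k}$ with $k>\lceil N_i^0/2\rceil$. Given these, $Q$ is a constant plus a sum of independent terms whose variance is of order $L$. By the Berry–Esseen theorem, $Q$ then falls in any interval of length $y$ with conditional probability at most $C(y+1)/\sqrt L$. Therefore
$$\mathbb P[\tau'\le t]\le\mathbb P[Q\le t]+\frac{C(\mathbb E[Y]+\ell)}{\sqrt L}+\frac CL\le G(t)+CL^{-1/6}.$$
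The bound on the gap of ABC-DE follows from Theorem 3. ∎

### E.2 Part (b): A policy for one deadline

Let $t=T^*L+z\sigma\sqrt L$ with $|z|\le z_0$. We will choose a large constant $C_1$, then a small constant $\eta>0$, and then let $L$ grow. Put
$$\Delta=\eta L^{2/3},\qquad H=C_1\eta^2L^{1/3},\qquad u=T^*L-t+2T^*H.$$
Let $g=\operatorname{sgn}(\chi)\,(1,-a_2/b_2,\dots,-a_K/b_K)$, and define
$$N^\circ=\lfloor T^*Lw^*-2\Delta\mathbf 1\rfloor,\qquad N^\pm=\lfloor T^*Lw^*\pm\Delta g\rfloor.$$
By (3), $|g_i|\le1$, $\sum_ig_i=0$ and $a_jN_1^\pm+b_jN_j^\pm=L+O(1)$. Also, $\sum_iv_ig_i=|\chi|$.

Consider the following sampling rule, in which $M$ and $\Lambda_j$ are always computed from the fixed vector $\boldsymbol\mu$.

1. Play each arm $i$ exactly $N_i^\circ$ times.
2. Select the sign $+$ if $M(N^\circ)<u$, and the sign $-$ otherwise.
3. Play arm 1 until its count is $N_1^\pm$. Then, for each $j\ne1$ in turn, play arm $j$ until $\Lambda_j\ge L+H$.
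4. Once this is done, or once $n$ rounds have passed, play the arms cyclically.

We pair it with Chernoff's stopping rule. Step 4 makes $Z(t)$ grow linearly on every instance with a unique best arm. So the policy stops almost surely and is $\delta$-PAC. Let $\tau'$ be its stopping time.

**(1) Stopping time on $\mathcal E_n$.** During the turn of arm $j$,
$$\Lambda_j=L+b_j(N_j-N_j^\pm)+O(\sqrt{L\ell}).$$
The turn starts with $N_j\le N_j^\pm-\Delta+1$, so $\Lambda_j$ starts below $L$. Step 3 therefore ends before round $n$, at counts $N$ with
$$\Lambda_j(N)=L+H+O(\ell),\qquad\|N-N^\pm\|\le C\sqrt{L\ell}.$$
For large $L$, (8) applies with $D=(\sqrt K+1)\Delta$. It gives $Z_j\ge\Lambda_j(N)-C_2\eta^2L^{1/3}$, where $C_2$ depends on neither $\eta$ nor $C_1$. Take $C_1=C_2+1$. By (5), the policy has then stopped by the end of Step 3. By (6) and (7),
$$\tau'\le\sum_iN_i=T^*(L+H)-M(N^\pm)+O(L^{1/4}\ell^{3/4}).$$
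Hence, for large $L$, we have $\tau'\le t$ whenever $M(N^\pm)\ge u$ for the selected sign.

**(2) Probability of success.** Let $M^\circ=M(N^\circ)$ and $W_\pm=M(N^\pm)-M^\circ$. Each of $W_+$ and $W_-$ is centered and independent of $M^\circ$. With $\bar v=2\sum_iv_i>|\chi|$, their variances are $(\bar v\pm|\chi|)\Delta+O(1)$. The probability that $M(N^\pm)\ge u$ for the selected sign is
$$\mathbb P[M^\circ\ge u]+\mathbb P[u-W_+\le M^\circ<u]-\mathbb P[u\le M^\circ<u-W_-].$$
The variance of $M^\circ$ is $\sigma^2L+O(L^{2/3})$. By the Berry–Esseen theorem, its distribution function is within $O(L^{-1/3})$ of $\Phi(\cdot/(\sigma\sqrt L))$. Condition on $W_\pm$ and expand $\Phi$ around $-z$ with a quadratic remainder. The probability above equals
$$\Phi(z)+\frac{\Phi'(z)}{\sigma\sqrt L}\Big(\frac{\mathbb E|W_+|-\mathbb E|W_-|}2-2T^*H\Big)+O(L^{-1/3}).$$
By the central limit theorem and uniform integrability, the term in parentheses is
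$$\Big(\frac{\sqrt{\bar v+|\chi|}-\sqrt{\bar v-|\chi|}}{\sqrt{2\pi}}\sqrt\eta-2T^*C_1\eta^2+o(1)\Big)L^{1/3}.$$
Since $\chi\ne0$, the coefficient is positive for small $\eta$. As $\mathbb P[\mathcal E_n^c]=O(L^{-4})$, we conclude that $p_\delta^*(t)\ge G(t)+cL^{-1/6}$, uniformly in $|z|\le z_0$. ∎

### E.3 Part (b): No policy gains at all deadlines

Let $\tau'$ belong to any $\delta$-PAC policy, and let $\varepsilon=\operatorname{Gap}_\delta(\tau')$. Fix a smooth distribution function $\psi$ whose density is supported on $[-1,1]$. Put
$$\Psi(t)=\psi\Big(\frac{t-T^*L}{\sigma\sqrt L}\Big),\qquad I=\int(1-G(t))\Psi'(t)\,dt,$$
with $\Psi(\infty)=1$. Section E.2 with $z_0=1$ gives
$$\mathbb E\Psi(\tau')=\int\mathbb P[\tau'>t]\,\Psi'(t)\,dt\le I-cL^{-1/6}+\varepsilon.\tag{18}$$

Now let $N=N(\tau'\wedge t_+)$. Comparing with ABC-DE through Theorem 3, we have $\mathbb P[\tau'>t_+]\le\varepsilon+CL^{-1/5}$. Since $\|N-N^0\|\le CL$ always, (17) gives
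$$\mathbb E\|N-N^0\|\le CL(\varepsilon+L^{-1/5}).$$
On $\mathcal G$ we have $\Psi(\tau')\ge\Psi(T^*L-M(N))-C\ell/\sqrt L$. This follows from $\xi\ge0$ if $\tau'\le t_+$, and from $\Psi(\tau')=1$ otherwise. As $\|\Psi''\|_\infty\le C/L$, Lemma 13 and (13) yield
$$\mathbb E\Psi(\tau')\ge\mathbb E\Psi(Q)-C(\varepsilon+L^{-1/5})\ge I-C(\varepsilon+L^{-1/5}).$$
Together with (18), this forces $\varepsilon\ge c'L^{-1/6}$. ∎

### E.4 Part (c): The case $\chi=0$

We use the following theorem of Heyde and Brown (1970). For a finite martingale difference sequence $(D_k,\mathcal F_k)$ with $s^2=\sum_k\mathbb E D_k^2$,
$$\sup_x\Big|\mathbb P\Big[\sum_kD_k\le sx\Big]-\Phi(x)\Big|\le Cs^{-4/5}\Big(\sum_k\mathbb ED_k^4+\mathbb E\Big(\sum_k\mathbb E[D_k^2\mid\mathcal F_{k-1}]-s^2\Big)^2\Big)^{1/5}.$$

Let the policy keep playing arm 1 after $\tau'$, and let $\varsigma$ be the first time at which $\sum_iv_iN_i(t)\ge\sigma^2L$. Then $\varsigma\le CL$, and the martingale $M(N(t))$ stopped at $\varsigma$ has total conditional variance $\sigma^2L+O(1)$. By the theorem, the distribution function of $T^*L-M(N(\varsigma))$ is within $CL^{-1/5}$ of $G$.

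When $\chi=0$, every vector $N$ satisfies
$$\sum_iv_iN_i=\sum_{j\ne1}\frac{v_j}{b_j}(a_jN_1+b_jN_j).$$
Taking $N=T^*w^*$ shows that $\sigma^2=\sum_{j\ne1}v_j/b_j$. On $\mathcal G\cap\{\tau'\le t_+\}$, (17) therefore gives $\sum_iv_iN_i(\tau')=\sigma^2L+O(\sqrt{L\ell})$. Each round adds at least $\min_iv_i>0$ to this sum, so $|\tau'-\varsigma|\le C\sqrt{L\ell}$ and $\varsigma\le n$. By $\xi\ge0$ and (6),
$$\tau'\ge T^*L-M(N(\varsigma))-CL^{1/4}\ell^{3/4}.$$
Hence $\mathbb P[\tau'\le t]\le G(t)+CL^{-1/5}$ for $t\le t_+$. For $t>t_+$ the same bound holds because $G(t)\ge1-C/L$. The bound on the gap again follows from Theorem 3. ∎

### E.5 Proofs of technical lemmas for Theorem 4

*Proof of Lemma 12.* Fix a small $h_0>0$. For $j\ne1$ and $|h|\le h_0$, let $\boldsymbol\lambda^{j,h}$ be the instance in which arms 1 and $j$ have natural parameter $\theta(x_j)+h$ and the other arms are unchanged. Put
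$$P_j=\sum_{i\in\{1,j\}}\big(N_i(\mu_i-x_j)+S_i(N_i)\big).$$
On $\{\tau'\le n\}$, the log-likelihood ratio of $\boldsymbol\mu$ against $\boldsymbol\lambda^{j,h}$ at time $\tau'$ is
$$\begin{aligned}\Lambda_{j,h}&=\Lambda_j(N)-hP_j+(N_1+N_j)\big[A(\theta(x_j)+h)-A(\theta(x_j))-hx_j\big]\\&\le\Lambda_j(N)-hP_j+C_3Lh^2.\end{aligned}\tag{19}$$

Let $\mathcal A$ be the event that $\tau'\le n$ and arm 1 is recommended. The instance $\boldsymbol\lambda^{j,h}$ is a limit of instances with a unique best arm other than 1. Probabilities of events determined by the first $n$ rounds are continuous in the instance, so $\mathcal A$ has probability at most $\delta$ under $\boldsymbol\lambda^{j,h}$. A change of measure gives
$$\mathbb P_{\boldsymbol\mu}[\mathcal A,\ \Lambda_{j,h}\le L-\ell]\le e^{L-\ell}\delta=n^{-6}.$$
Obtain $\mathcal G$ from $\mathcal E_n$ by removing the event of a wrong recommendation, together with these events for all $j\ne1$ and all $h\in L^{-1}\mathbb Z\cap[-h_0,h_0]$. Then $\mathbb P[\mathcal G^c]\le C/L$.

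Work on $\mathcal G\cap\{\tau'\le n\}$. Since $|P_j|\le CL$, we may enlarge $C_3$ so that $h=P_j/(2C_3L)$ lies in $[-h_0,h_0]$. Rounding $h$ toward zero onto the grid raises the last line of (19) by at most $C_3/L$. Hence
$$\xi_j:=\Lambda_j(N)-L+2\ell\ge\frac{P_j^2}{4C_3L}\ge0.$$
By (7), $\sum_j\xi_j/b_j=\xi$. Thus $\xi\ge0$, $\xi_j\le C\xi$ and $P_j^2\le CL\xi$. Using (6) and $\xi\le CL$, we get
$$a_jN_1+b_jN_j=L+O\big(\sqrt{L(\xi+\ell)}\big),\qquad(\mu_1-x_j)N_1-(x_j-\mu_j)N_j=O\big(\sqrt{L(\xi+\ell)}\big).$$
This linear system in $(N_1,N_j)$ is nonsingular, because $a_j$, $b_j$, $\mu_1-x_j$ and $x_j-\mu_j$ are positive. Without the error terms, its solution is $T^*L(w_1^*,w_j^*)$. The bound on $\|N-N^0\|$ follows. ∎

*Proof of Lemma 13.* Let $\bar N=N\vee N^0$, coordinatewise. After the stopping time, keep playing until the counts equal $\bar N$. This takes a bounded number of rounds. By optional stopping, $M(\bar N)-M(N)$ has conditional mean zero given $M(N)$, and second moment $\sum_iv_i\mathbb E[\bar N_i-N_i]$.

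Next, enlarge the filtration by revealing the first $N_i^0$ rewards of each arm $i$ at time zero. Each later reward is independent of all that precedes it, so $M(N(t)\vee N^0)$ is a martingale starting from $M(N^0)$. Hence $M(\bar N)-M(N^0)$ has conditional mean zero given $M(N^0)$, and second moment $\sum_iv_i\mathbb E[\bar N_i-N_i^0]$.

Expand $f(M(\bar N))$ around $M(N)$ and around $M(N^0)$. Both linear terms have expectation zero. The two expected remainders total at most $\tfrac12\|f''\|_\infty\sum_iv_i\mathbb E|N_i-N_i^0|$ in absolute value. ∎

## F Proofs for the comparisons in Section 4.2

### F.1 Proof of Proposition 6: BC-TE with tied arms

For exponential rewards, $d(y,x)=y/x-1+\log(x/y)$. BC-TE first plays each arm twice. In each later round it draws a sample from the Jeffreys posterior of every arm. For an arm with $k$ plays, the sampled mean is the sum of its rewards divided by an independent $\mathrm{Gamma}(k,1)$ variable $\Gamma_k$. The arm played is always the leader, the best challenger, or the arm with the largest sample.

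By the law of the iterated logarithm, there is $R$ such that the following event has probability at least $1/2$: for $i=2,3$ and all $k$, the mean $y$ of the first $k$ rewards of arm $i$ satisfies $k\,d(y,1)\le R+\frac14\log k$. On this event, all these means are at least $q=e^{-R-2}$. Independently, for large $n$, the event $U:=X_{1,1}+X_{1,2}\le q/(2\sqrt n)$ has probability at least $c/n$. Condition on rewards in both events.

Consider a time $t\le n$ at which arm 1 still has two plays. The leader is arm 2 or arm 3. By (4), the statistic against the other of these two is at most $2R+\frac12\log t$. For small $\delta$ this is below the threshold, so the policy does not stop. The pooled mean of arm 1 and the leader is at least $q/2$, so for large $n$,
$$Z_1(t)\ge2\log(q/U)-2\ge\log n-2>2R+\tfrac12\log n.$$
Thus arm 1 is not the challenger. It can be played only if its posterior sample is at least that of arm 2. With $k=N_2(t)$, this requires $\Gamma\le U\Gamma_k/(kq)$ for an independent $\mathrm{Gamma}(2,1)$ variable $\Gamma$. Since $\mathbb P[\Gamma\le x]\le x^2/2$, the probability is at most
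$$\frac{U^2}{2q^2}\Big(1+\frac1k\Big)\le\frac1{4n}.$$

With conditional probability at least $3/4$, arm 1 is therefore not played again in the first $n$ rounds. Hence $\mathbb P[\tau_\delta>n]\ge c/n$ for all large $n$, and $\mathbb E[\tau_\delta]=\infty$. ∎

### F.2 Proof of Proposition 7: Fixed proportions

We use the notation of Appendix E. On $\mathcal G\cap\{\tau'\le T^*L\}$, (3) and (17) give $\tau'=T^*L+O(\sqrt{L\ell})$. Hence $-C\sqrt{L\ell}\le N_i-N_i^0\le C$ for all $i$. By Lemma 12 and (6), $\Lambda_j(N^0)\ge L-o(\sqrt L)$ for every $j\ne1$.

The vector with coordinates $(\Lambda_j(N^0)-L)/\sqrt L$ converges in law to a centered Gaussian vector of dimension $K-1\ge2$. Its covariance is nonsingular, because each coordinate contains its own independent sum $S_j$. The nonnegative orthant therefore has limiting probability below $1/2$. So $\limsup_{\delta\to0}\mathbb P[\tau'\le T^*L]<1/2$, while $p_\delta^*(T^*L)\to1/2$ by Theorems 3 and 4. ∎

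### F.3 Proof of Lemma 8: The sign of $\chi$

Taylor's formula for $A$ and the monotonicity of $V$ give
$$2a_j\le V(\mu_1)(\theta(\mu_1)-\theta(x_j))^2,\qquad2b_j\ge V(\mu_j)(\theta(\mu_j)-\theta(x_j))^2.$$
The second inequality says that $v_j\le2/b_j$. Therefore
$$v_1\ge\Big(\sum_{j\ne1}\frac{\sqrt{2a_j}}{b_j}\Big)^2\ge\sum_{j\ne1}\frac{2a_j}{b_j^2}\ge\sum_{j\ne1}\frac{a_j}{b_j}v_j.$$
The middle inequality is strict if $K\ge3$, and the outer ones are strict if $V$ is strictly increasing. ∎
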